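# THE COVARIANCES AND EMPIRICAL LIMITS OF ψ-MIXING rv's

Claude

*Autonomous unpublished manuscript*

The covariances of strictly stationary ψ-mixing random variables (rv's) with finite variance are characterised; whatever the rate of mixing, they are absolutely summable. For stationary uniform rv's on $[0,1]$ whose past and future are independent to within a constant factor, the possible limits of the empirical process are shown to be exactly the zero-mean Gaussian processes equivalent to the Brownian bridge.

*AMS subject classifications.* Primary 60G10; secondary 60F17, 60G15.

*Key words and phrases.* ψ-mixing, covariance, spectral density, empirical process, Brownian bridge.

**1. Introduction.** This section states the problem and proves a lemma on information densities. Section 2 shows that ψ-mixing forces the dependence between pairs of observations to be summable. Section 3 gives a converse, and finds all the covariances of ψ-mixing rv's. Section 4 uses both to identify the limits of the empirical process.

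Let $\{X_i, i\in\mathbb Z\}$ be strictly stationary, with values in a standard Borel space and marginal law $\mu$. Let $\psi(i)$ be the least constant such that

$$|P(AB)-P(A)P(B)|\le\psi(i)P(A)P(B)\tag{1}$$

for $A\in\sigma(X_j,j\le0)$ and $B\in\sigma(X_j,j\ge i)$. The sequence is *ψ-mixing* if $\psi(i)\to0$. We shall also use the condition that, for some $\theta<\infty$ and all such $A,B$ with $i=1$,

$$\theta^{-1}P(A)P(B)\le P(AB)\le\theta P(A)P(B).\tag{2}$$

This holds if $\psi(1)<1$, and it implies ψ-mixing. Indeed, for a tail event $B$ the lower bound extends to all $A$, and $A=B^c$ shows that the tail is trivial. So the sequence is mixing in the ergodic-theoretic sense, and every such sequence satisfying (2) is ψ-mixing (Bradley [3], Theorem 4.1).

Withers [12], Theorem 5, obtains a Gaussian limit for weighted empirical processes of ψ-mixing arrays when $\sum i\psi(i)$ is bounded. The limiting covariance is assumed to exist, and covariances are controlled by his Lemma 1(a), $|\operatorname{Cov}(Y,Z)|\le\psi(i)E|Y|E|Z|$. We ask which covariances, and which limits, ψ-mixing really permits. We treat strictly stationary sequences and equal weights only.

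The covariance bound is no guide here, since $\psi(i)$ may tend to zero arbitrarily slowly (Kesten and O'Brien [9]). If the maximal correlations satisfy $\sum\rho(2^k)<\infty$, there is a continuous spectral density (Ibragimov [7]). We know of no earlier result that gives summable covariances without a rate.

Write $\|\cdot\|$ for the $L^2$ norm, and $c,C$ for positive absolute constants. If the joint law of $(Y,Z)$ has density $1+h$ with respect to the product of its marginals, let $\chi(Y,Z)$ be the $L^2$ norm of $h$ under that product. Otherwise let $\chi(Y,Z)=\infty$. This coefficient does not increase when $Y,Z$ are replaced by functions of them, and it bounds their correlations. It is at most $\psi(i)$ if $Y,Z$ are measurable like $A,B$ in (1). Put $\chi_j=\chi(X_0,X_j)$.

For a sequence $a=(a_j)_{j\ge1}$ and $I_k=\{j:2^k\le j<2^{k+1}\}$ define

$$|a|_k=\Big(2^k\sum_{j\in I_k}|a_j|^2\Big)^{1/2},\qquad \|a\|_B=\sum_{k\ge0}|a|_k .$$

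Then $\sum|a_j|\le\|a\|_B$. A real periodic function belongs to the Besov space $B^{1/2}_{2,1}$ when its Fourier coefficients have $\|\cdot\|_B<\infty$.

Suppose now that $\psi=\psi(1)\le 2/5$. Then $X(a,b]=(X_{a+1},\dots,X_b)$ has a positive density with respect to $\mu^{b-a}$. Let $H(a,b)$ be the logarithm of this density evaluated at $X(a,b]$, with $H(a,a)=0$. For $a\le s\le t\le b$ put

$$J(a,s;t,b)=H(a,b)-H(a,t)-H(s,b)+H(s,t),\qquad D(a,t,b)=J(a,t;t,b).$$

Being a double difference, $J$ is an additive function of the rectangle $(a,s]\times(t,b]$. Let $\gamma(j)=EJ(0,1;j,j+1)$. This is the conditional mutual information of $X_0$ and $X_j$ given the rv's between them. Put

$$\omega_k=\Big(2^k\sum_{j\in I_k}\gamma(j)\Big)^{1/2},\qquad e_k=\sum_{l\ge k}2^{(k-l)/2}\omega_l .$$

**LEMMA 1.** *Suppose $\psi\le2/5$ and let $J=J(a,s;t,b)$.*

(a) $|D|\le2\psi$, $|J|\le4\psi$, *and* $E(e^{-J}\mid X(a,t])=E(e^{-J}\mid X(s,b])=1$.

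(b) $EJ=\sum_{a<u\le s}\sum_{t<v\le b}\gamma(v-u)$, *and* $cEJ\le EJ^2\le CEJ$.

(c) $\omega_k\le C\psi$.

(d) *If $t-s\ge2^k$ and $\min(s-a,b-t)\le2^{k+2}$, then $\max_{t\le v\le b}|J(a,s;t,v)|$ and $\max_{a\le u\le s}|J(u,s;t,b)|$ have norm at most $Ce_k$.*

PROOF. (a) By (1), $|e^D-1|\le\psi$. Also $J=D(a,t,b)-D(s,t,b)$. Next, $e^{-J}$ is the conditional density of $X(t,b]$ given $X(s,t]$, divided by its conditional density given $X(a,t]$. This gives the first identity, and the second is symmetric to it.

(b) Use additivity, and $EJ=E(e^{-J}-1+J)$ with $J$ bounded.

(c) By (a) and (b), $\omega_k^2\le ED(-2^{k+1},0,2^{k+1})\le C\psi^2$.

(d) By (b), $EJ^2\le C2^k\sum_{j\ge2^k}\gamma(j)\le Ce_k^2$. By (a) and additivity, $e^{-J(a,s;t,v)}-1$ is a martingale in $v$, and it is comparable in absolute value to $J(a,s;t,v)$. Apply Doob's inequality. The other maximum is symmetric. ∎

**2. The dependence between pairs.**

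**THEOREM 1.** *There is an absolute constant $c_0\in(0,2/5]$ such that the following hold for strictly stationary sequences.*

(a) *If $\psi(1)\le c_0$, then $\|(\chi_j)\|_B\le C\psi(1)$.*

(b) *Suppose $\psi(m+1)\le c_0$, and let $Z_i=X(im,im+m]$. Then $\sum_{j\ge2}\chi(Z_0,Z_j)\le C\psi(m+1)$, and $(\chi_j)$ has finite norm $\|\cdot\|_B$ once its terms with $j<2m$ are set to zero.*

The main step is the next lemma. The rv $D(-N,t,N)$ is a sum of contributions from different scales, and it is bounded for every $t$. By choosing $t$ we can make these contributions pull in the same direction, so that their sizes must be summable. Inequality (4) below uses the argument of Dekking and Host [4] for branching random walks.

**LEMMA 2.** *If $c_0$ is small enough and $\psi\le c_0$, then $\sum_k\omega_k\le C\psi$, and hence $\sum_ke_k\le C\psi$.*

PROOF. Fix integers $g\ge3$ and $1\le s\le g$, and a sign $\tau=\pm1$. The constants do not depend on these choices. We write $O(x)$ for a rv of norm at most $Cx$. Put

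$$N_k=2^{s+kg},\qquad G_0=\{0\},\qquad G_{k+1}=(G_k-N_k)\cup(G_k+N_k),$$

so that $G_k\subset[-N_k/2,N_k/2]$. Define

$$U_k=\max_{t\in G_k}\tau D(-N_k,t,N_k),\quad m_k=EU_k,\quad d_k=E|U_k-m_k|,\quad\sigma_k=\|(U_k-m_k)^+\| .$$

All four are at most $4\psi$ in absolute value.

*A recursion.* Write $N=N_k$ and $N'=N_{k+1}$. Let $m_k+V$ and $m_k+V'$ be the translates of $U_k$ by $-N$ and $N$. They are functions of $X(-2N,0]$ and $X(0,2N]$ respectively. Put

$$\Delta_k=D(-N',0,N')-D(-2N,0,2N)=J(-N',0;2N,N')+J(-N',-2N;0,2N)$$

and $M_k=1-e^{-\Delta_k}$. Two applications of Lemma 1(a) give $E(M_k\mid X(-2N,2N])=0$. Also $|\Delta_k-M_k|\le C\psi|\Delta_k|$ and $|\Delta_k|\le C|M_k|$.

For $t\in G_k+N\subset[N/2,3N/2]$, additivity gives

$$D(-N',t,N')-D(0,t,2N)-\Delta_k=J(-N',0;t,2N)+J(0,t;2N,N')-J(-N',-2N;0,2N).$$

The first two terms on the right equal

$$J(-N',0;N/2,2N)-J(-N',0;N/2,t)\quad\text{and}\quad J(0,3N/2;2N,N')-J(t,3N/2;2N,N').$$

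So by Lemma 1(d) the maximum over $t$ of the absolute value of the right side is $O(e_{s+kg-1})$. The case $t\in G_k-N$ is symmetric. Therefore

$$U_{k+1}=m_k+\max(V,V')+\tau M_k+O(\delta_k),\qquad\delta_k=e_{s+kg-1}+\psi\|\Delta_k\| .\tag{3}$$

*The means.* The joint law of $(V,V')$ lies between $1-\psi$ and $1+\psi$ times the product law. Hence, by Jensen's inequality,

$$E\max(V,V')=\tfrac12E|V-V'|\ge d_k/4.$$

Taking expectations in (3) gives $m_{k+1}-m_k\ge d_k/4-C\delta_k$ and $|m_{k+1}-m_k|\le C(d_k+\delta_k)$. Since $m_k$ is bounded,

$$\sum_{k<n}d_k\le C\Big(\psi+\sum_{k<n}\delta_k\Big).\tag{4}$$

*The upper tails.* The difference between $\max(V,V')$ and $W=V^++V'^+$ is at most $\min(|V|,|V'|)$. The mean square of this minimum is at most $E|VV'|\le2d_k^2$. Thus

$$U_{k+1}-m_{k+1}=W+\tau M_k+O(d_k+\delta_k).$$

Jensen's inequality, conditionally on $X(-2N,2N]$, gives $\|(W+\tau M_k)^+\|\ge\|W\|\ge\sqrt2\,\sigma_k$. As $W\ge0$, we also have $(W+\tau M_k)^+\ge(\tau M_k)^+$. Hence

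$$\sigma_{k+1}\ge\max\big(\sqrt2\,\sigma_k,\ \|(\tau M_k)^+\|\big)-C(d_k+\delta_k).$$

Sum over $k<n$ using the first entry of the maximum. By (4) and $\sigma_n\le4\psi$, we get $\sum_{k\le n}\sigma_k\le C(\psi+\sum_{k<n}\delta_k)$. The second entry then gives the same bound for $\sum_{k<n}\|(\tau M_k)^+\|$.

Now add the bounds for $\tau=1$ and $\tau=-1$. If $c_0$ is small enough, the terms $\psi\|\Delta_k\|$ in $\delta_k$ can be moved to the left, and

$$\sum_{k<n}\|\Delta_k\|\le C\Big(\psi+\sum_{k<n}e_{s+kg-1}\Big).\tag{5}$$

*Averaging over $s$.* Let $i=s+kg$. Since $Ee^{-\Delta_k}=1$, we have as in Lemma 1(b)

$$\|\Delta_k\|^2\ge cE\Delta_k\ge c\sum_{4N\le j\le N'}j\gamma(j)\ge c\sum_{l=i+2}^{i+g-1}\omega_l^2\ge\frac c{g-2}\Big(\sum_{l=i+2}^{i+g-1}\omega_l\Big)^2 .$$

Sum (5) over $s=1,\dots,g$, so that $i$ runs through $1,\dots,ng$. Each $l$ with $g\le l\le ng$ occurs for $g-2$ values of $i$. Using Lemma 1(c) for the remaining $l$, we obtain

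$$(g-2)^{1/2}\sum_{l=g}^{ng}\omega_l\le C\Big(g\psi+\sum_{i<ng}e_i\Big)\le C\Big(g\psi+\sum_{l=g}^{ng}\omega_l\Big).$$

Take for $g$ a large absolute constant, and let $n\to\infty$. ∎

PROOF OF THEOREM 1. (a) Let $N=2^k$ and $b_k=\chi(X(0,N],X(2N,3N])$. We first show that

$$b_{k+1}\le\psi b_k+Ce_k.\tag{6}$$

Let $Y_i=X((i-1)N,iN]$ for $1\le i\le6$. Let $P^*$ be the law under which these form a Markov chain, with the same laws for consecutive pairs as under $P$. Then $dP^*/dP=e^{-S}$, where

$$S=\sum_{i=3}^6J(0,(i-2)N;(i-1)N,iN)=O(e_k).$$

Let $(Y,Y')$ be either $(Y_2,Y_4)$ or $((Y_1,Y_2),(Y_5,Y_6))$. Its two marginals are the same under $P$ and $P^*$. If $p\le1+\psi$ is its density with respect to their product under $P$, then its density under $P^*$ is $pE(e^{-S}\mid Y,Y')$. So $|\chi(Y,Y')-\chi^*(Y,Y')|\le Ce_k$, where $\chi^*$ refers to $P^*$.

By the Markov property and composition of the centred transition kernels,

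$$\chi^*((Y_1,Y_2),(Y_5,Y_6))=\chi^*(Y_2,Y_5)\le\chi^*(Y_2,Y_4)\,\chi(Y_4,Y_5)\le\psi\chi^*(Y_2,Y_4).$$

This proves (6). Since $b_0\le\psi$, Lemma 2 gives $\sum b_k\le C\psi$.

Next let $1+h_j$ be the density of $(X_0,X_j)$ with respect to $\mu^2$. Put

$$I_k'=\{j:4N/3\le j<8N/3\},\qquad A_k=1+2\sum_{1\le j<4N/3}\chi_j .$$

Let $\Theta=\sum h_{v-u}(X_u,X_v)$, summed over $u\in(0,N]$ and $v\in(2N,3N]$ with $v-u\in I_k'$. Each lag in $I'_k$ occurs at least $N/3$ times, so

$$E\Theta=\sum_{u,v}\chi_{v-u}^2\ge\frac N3\sum_{j\in I_k'}\chi_j^2 .$$

Let $E'$ denote expectation when the two blocks are made independent. Then $E'\Theta=0$. Each $h_j$ is centred in both arguments, and conditional expectation at lag $j$ has norm at most $\chi_j$ on centred functions. Hence, reading $\chi_0$ as $1$,

$$E'\Theta^2\le\sum_{u,v}\sum_{u',v'}\chi_{v-u}\chi_{v'-u'}\chi_{|u-u'|}\chi_{|v-v'|}\le A_k^2\sum_{u,v}\chi^2_{v-u}=A_k^2E\Theta .$$

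The second inequality holds because the symmetric matrix $(\chi_{|u-u'|}\chi_{|v-v'|})$ has row sums at most $A_k^2$. But $E\Theta\le b_k(E'\Theta^2)^{1/2}$ by the Schwarz inequality. Therefore

$$\Big(N\sum_{j\in I_k'}\chi_j^2\Big)^{1/2}\le\sqrt3\,A_kb_k .\tag{7}$$

Since $I_k'$ has at most $2N$ elements, (7) gives $A_{k+1}\le A_k(1+5b_k)$. So $A_k\le C$. Now sum (7) over $k$, using $\chi_1\le\psi$ and $I_k\subset I'_{k-1}\cup I'_k$ for $k\ge1$.

(b) The sequence $\tilde Z_i=(Z_{3i},Z_{3i+1})$ has first coefficient at most $\psi(m+1)$, so (a) applies to it. For $i\ge1$ and $|j-3i|\le1$ we have $\chi(Z_0,Z_j)\le\chi(\tilde Z_0,\tilde Z_i)$, which gives the first claim.

Also $\chi_j\le\chi(Z_0,Z_{[j/m]})$. Thus each $\chi_j$ with $j\ge2m$ is at most some $\chi(\tilde Z_0,\tilde Z_i)$ with $2mi\le j<5mi$, and each $i$ is used $3m$ times. This gives the second claim. ∎

**COROLLARY 1.** *If $\{X_i\}$ is strictly stationary and ψ-mixing and $f,g\in L^2(\mu)$, then $r_j=\operatorname{Cov}(f(X_0),g(X_j))$ satisfies $\sum|r_j|\le\|r\|_B<\infty$.*

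**3. The possible covariances.** The converses come from one construction, in which blocks are coupled along a random tree.

Attach to the bonds $(t,t+1)$ independent marks $\kappa_t\in\{0,1,\dots\}$ with $P(\kappa_t\ge k)=2^{-k}$. A *$k$-block* is a maximal interval of sites whose interior bonds have marks less than $k$. Thus $0$-blocks are single sites, and every finite interval lies in some block. Call a $(k+1)$-block *binary* if it consists of exactly two $k$-blocks, its *halves*.

Given the marks, define a law on each block as follows. A $0$-block has law $\mu$. A $(k+1)$-block has the product of the laws of its $k$-blocks, multiplied in the binary case by $1+\Phi(x,y)$. Here $x,y$ are the values on the two halves. The function $\Phi$ may depend on $k$ and on the interior marks, but not on the position of the block. We require that $|\Phi|\le\varepsilon_k\le\frac12$, and that $\Phi$ integrate to zero in $x$ for each $y$, and in $y$ for each $x$.

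The laws of sub-blocks are preserved at each step. So this defines a strictly stationary sequence $\{X_i\}$, and each $X_i$ has law $\mu$ given the marks.

**LEMMA 3.** *Suppose $\varepsilon=\sum\varepsilon_k<\infty$.*

(a) *Condition (2) holds with $\theta=e^{10\varepsilon}$.*

(b) *Let $S=\sum f_u(X_u)$ be a finite sum of centred square-integrable terms, and let $S_I$ be its part in $I$. Given the marks, $ES^2$ lies between $\prod_{k\ge m}(1-\varepsilon_k)$ and $\prod_{k\ge m}(1+\varepsilon_k)$ times $\sum ES_I^2$, the sum being over the $m$-blocks $I$.*

PROOF. (a) Let $P'$ be the law obtained by putting $\Phi=0$ for all blocks that contain $0$ or $1$. There are at most two such blocks at each level, so $e^{-4\varepsilon}P'\le P\le e^{2\varepsilon}P'$.

Under $P'$ and given the marks, $(X_i)_{i\le0}$ and $(X_i)_{i\ge1}$ are independent. The law of the first depends only on $(\kappa_t)_{t\le-1}$, and that of the second only on $(\kappa_t)_{t\ge1}$. So they are also independent unconditionally under $P'$, and (a) follows.

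(b) Second moments add under a product law, and the factor $1+\Phi$ lies between $1-\varepsilon_k$ and $1+\varepsilon_k$. Use induction on the level. ∎

The functions $\Phi$ are supplied by a standard duality argument. Write $\|A\|_2$ for the Hilbert–Schmidt norm.

**LEMMA 4.** *Let $\zeta,\zeta'$ be independent centred random vectors. Suppose $E(b\cdot\zeta)^2\ge a|b|^2$ and $E(b\cdot\zeta)^4\le a'|b|^4$ for all $b$, where $a>0$, and likewise for $\zeta'$. For every matrix $A$ there is a function $\Phi(\zeta,\zeta')$, centred in each argument, such that*

$$E\,\Phi\,\zeta_u\zeta'_v=A_{uv},\qquad|\Phi|\le4a'a^{-3}\|A\|_2 .$$

PROOF. Let $Z=\sum B_{uv}\zeta_u\zeta_v'$. Integrating over $\zeta'$ and then over $\zeta$ gives $EZ^2\ge a^2\|B\|_2^2$ and, with Minkowski's inequality, $EZ^4\le a'^2\|B\|_2^4$. By Hölder's inequality, $E|Z|\ge a^3\|B\|_2/a'$.

The Hahn–Banach theorem therefore represents the functional $Z\mapsto\sum A_{uv}B_{uv}$ by a function $\Phi_0$ with $|\Phi_0|\le a'a^{-3}\|A\|_2$. Take $\Phi=\Phi_0-E(\Phi_0\mid\zeta)-E(\Phi_0\mid\zeta')+E\Phi_0$. ∎

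**THEOREM 2.** *There is an absolute $c_1>0$ with the following property. For every real sequence $r$ with $\|r\|_B\le c_1$, there is a strictly stationary ψ-mixing sequence of fair signs $X_i=\pm1$ such that $EX_0X_j=r_j$ for all $j\ge1$, and $\psi(1)\le C\|r\|_B$.*

PROOF. For $j\in I_k$, let $\pi_j$ be the probability that $0$ and $j$ lie in different halves of a binary $(k+1)$-block. Then

$$\pi_j=\tfrac14\,j\,2^{-k-1}(1-2^{-k})^{j-1}\ge\tfrac1{128}.$$

For such a block, with $u$ in its left half and $v$ in its right half, put $A_{uv}=r_{v-u}/\pi_{v-u}$ if $v-u\in I_k$, and $A_{uv}=0$ otherwise. At most $j$ pairs have lag $j$, so $\|A\|_2\le C|r|_k$.

Suppose the $k$-blocks have been constructed, with $\sum_{l<k}\varepsilon_l\le\frac12$. For $S=\sum b_uX_u$ over a $k$-block we have, given the marks,

$$ES^2\ge\tfrac12|b|^2,\qquad ES^2\le\lambda_k|b|^2,\qquad ES^4\le3\lambda_k^2|b|^4,\qquad\lambda_k=\prod_{l<k}(1+\varepsilon_l)\le e^{1/2}.$$

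The first two bounds are as in Lemma 3(b). The third follows by the same induction, since $E(\sum S_i)^4=\sum ES_i^4+3\sum_{i\ne j}ES_i^2ES_j^2$ for independent centred $S_i$.

So Lemma 4, applied to the values on the two halves, gives $\Phi$ with cross moments $A_{uv}$ and with $\varepsilon_k=C|r|_k$. If $c_1$ is small then $\sum\varepsilon_k\le\frac12$, and the induction continues.

Given the marks, $EX_uX_v$ is determined by the smallest block containing $u$ and $v$. It is $A_{uv}$ if that block is binary, and zero otherwise. Averaging over the marks gives $r_{v-u}$. Lemma 3(a) gives (2), hence ψ-mixing, and the bound on $\psi(1)$. ∎

NOTE 1. By Theorems 1(a) and 2, if $\|r\|_B\le c_1$, the infimum of $\psi(1)$ over stationary sequences with correlations $r_j$ lies between $c\|r\|_B$ and $C\|r\|_B$.

**THEOREM 3.** *A sequence $(r_j)$ with $0<r_0<\infty$ is the covariance sequence of strictly stationary ψ-mixing real rv's if and only if*

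$$r_j=\frac1{2\pi}\int_{-\pi}^{\pi}e^{ij\lambda}\,|Q(e^{i\lambda})|^2\,w(\lambda)\,d\lambda,$$

*where $Q$ is a real polynomial and $w$ is an even, continuous, strictly positive function in $B^{1/2}_{2,1}$. If the rv's satisfy (2), their spectral density is itself strictly positive.*

NOTE 2. The theorem is modelled on the spectral criteria for Gaussian sequences, due to Helson and Sarason [5] for strong mixing and to Ibragimov and Solev for absolute regularity (see [8]). The factor $Q$ comes from that theory. Gaussian ψ-mixing sequences are finitely dependent, so they realise only trigonometric polynomials. The treatment of zeros below follows Leonov's [10] dichotomy between bounded and unbounded variances.

PROOF. *Sufficiency.* Let $\delta=\frac13\min w$. Let $w_2$ be a tail of the Fourier series of $w$, so remote that its coefficients have $\|\cdot\|_B\le\delta\min(c_1,\frac12)$. Then $|w_2|\le\delta$.

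By Theorem 2, $\delta+w_2$ is the spectral density of a ψ-mixing sequence. The remainder $w-\delta-w_2$ is a positive even trigonometric polynomial. By the Fejér–Riesz theorem it is the spectral density of a finite moving average of independent signs. Add independent versions of these two sequences and apply the filter $Q$. Both operations preserve ψ-mixing.

*Necessity.* Take $EX_0=0$. By Corollary 1 there is a continuous spectral density $f$. Consider monic polynomials $Q$, with all roots $z_1,\dots,z_d$ on the unit circle, for which $w=f/|Q|^2$ is integrable. The polynomial $Q=1$ is one of them. Under the isometry $X_t\leftrightarrow z^t$, $z=e^{i\lambda}$, let $Y_t$ correspond to $z^t/Q(z)$. Then $\{Y_t\}$ is strictly stationary with spectral density $w$.

We have $|1-z|\le2|1-xz|$ for $|z|=1$ and $0\le x<1$. By dominated convergence as $x\uparrow1$, the function $1/Q$ is the limit in $L^2(f)$ both of a constant times $\prod(1-x\bar z_iz)^{-1}$ and of $z^{-d}\prod(1-xz_i/z)^{-1}$. Expanding these in power series shows that

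$$Y_t\text{ is measurable both for }\sigma(X_s,s\ge t)\text{ and for }\sigma(X_s,s\le t-d).\tag{8}$$

Thus $\{Y_t\}$ is ψ-mixing. If $d\ge1$, then (8) also gives $\psi(d)\ge1$, since $Y_0$ is not constant. So $d$ is bounded, and we take $Q$ of maximal degree. By Theorem 1(b), $w$ is continuous and lies in $B^{1/2}_{2,1}$.

To show that $w>0$, fix $\lambda_0$ and let

$$R_i=\sum_{im<t\le im+m}e^{-it\lambda_0}Y_t,\qquad s_m^2=E|R_0|^2=\frac1{2\pi}\int\frac{|1-e^{im(\lambda-\lambda_0)}|^2}{|1-e^{i(\lambda-\lambda_0)}|^2}\,w(\lambda)\,d\lambda .$$

By maximality, $\int w(\lambda)|1-e^{i(\lambda-\lambda_0)}|^{-2}d\lambda=\infty$. Fatou's lemma, applied to the Cesàro means of $s_m^2$, shows that $s_m$ is unbounded.

Let $\psi_Y$ denote the coefficients of $\{Y_t\}$. Separating the first $q$ terms of $R_1$ gives

$$|ER_0\bar R_1|\le q\|Y_0\|s_m+\psi_Y(q)\,s_m(s_m+q\|Y_0\|).$$

For large $m$, Theorem 1(b) gives $\sum_{j\ge2}|ER_0\bar R_j|\le C\psi_Y(m+1)s_m^2$. Choose $q$ large, and then $m$ with both $m$ and $s_m$ large. We get $\sum_{j\ge1}|ER_0\bar R_j|\le s_m^2/4$, whence $s_{nm}^2\ge ns_m^2/2$ for all $n$. By Fejér's theorem, $w(\lambda_0)=\lim s_n^2/n>0$.

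The roots of $Q$ and their multiplicities are now determined by the zeros of the even function $f$. So $Q$ is real and $w$ is even. Finally, under (2) no non-trivial event belongs to both the past and the future, so (8) forces $d=0$. ∎

EXAMPLE 1. A real sequence $(r_j)_{j\ge1}$ can be completed by some $r_0$ to a ψ-mixing covariance if and only if $\|r\|_B<\infty$. For nonnegative nonincreasing $r_j$, this says just that $\sum r_j<\infty$.

In general summability is not enough. Let $r_j=2^{-k/2}k^{-a}$ at $j=2^k$, $k\ge1$, and $r_j=0$ otherwise, where $a>0$. This sequence is always summable, but it belongs to ψ-mixing rv's only when $a>1$.

**4. Empirical processes.** Let the $X_i$ be uniform on $[0,1]$, and put

$$L_n(t)=n^{-1/2}\sum_{i=1}^n(I(X_i\le t)-t).$$

Theorem 4 shows that a limit always exists, and Theorem 5 says which limits occur under (2). For earlier improvements of the conditions in [1] and [12], see Shao and Yu [11], who treat ρ-mixing sequences under hypotheses on the rate or on the covariance series.

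**THEOREM 4.** *Suppose $\{X_i\}$ is strictly stationary, ψ-mixing and uniform on $[0,1]$. Then $L_n$ converges in law in $D[0,1]$ to a continuous zero-mean Gaussian process $L$ with covariance*

$$K(s,t)=\sum_{j\in\mathbb Z}\operatorname{Cov}(I(X_0\le s),I(X_j\le t)).$$

*The series converges absolutely and uniformly.*

PROOF. The claim about the series follows from Theorem 1(b). A bounded stationary φ-mixing sequence obeys the central limit theorem if the variances of its sums tend to infinity (Ibragimov [6]). This gives the finite-dimensional convergence, the case of zero limiting variance being trivial.

For tightness we split the sample into residue classes, and so may assume $\psi(1)\le c_0$. Let $S_n$ be the centred number of $X_1,\dots,X_n$ in an interval of length $p$. Theorem 1(a) gives $ES_n^2\le Cnp$, and (1) gives

$$ES_{n+m}^4\le(1+c_0)\big(ES_n^4+ES_m^4+6ES_n^2ES_m^2\big).$$

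Since $2(1+c_0)\le2^{3/2}$, repeated halving gives $ES_n^4\le C(n^2p^2+n^{3/2}p)$. Hence for each $\eta>0$,

$$E(L_n(t)-L_n(s))^4\le C_\eta(t-s)^2\quad\text{when }t-s\ge\tfrac12\eta n^{-1/2}.$$

Divide $[0,1]$ into intervals of length $\delta$. For large $n$, give each an equally spaced grid of mesh between $\frac12\eta n^{-1/2}$ and $\eta n^{-1/2}$. By Theorem 12.2 of [1], the probability that $L_n$ varies by more than $\eta$ on the grid of a given interval is at most $C'_\eta\delta^2$. By monotonicity of the empirical cdf, between adjacent grid points $L_n$ stays within $\eta$ of the range spanned by its values at those points. Sum over the intervals and apply Theorem 15.5 of [1]. ∎

Let $L_0^2$ be the space of centred functions in $L^2[0,1]$, and let $1_t=I_{[0,t]}-t$. We use the Feldman–Hájek theorem in the following form (see [2], Chapter 6). A zero-mean Gaussian law on $C[0,1]$ is equivalent to (mutually absolutely continuous with) the Brownian bridge if and only if its covariance is

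$$K(s,t)=\langle(I+T)1_s,1_t\rangle,\tag{9}$$

where $T$ is a symmetric Hilbert–Schmidt operator on $L^2_0$, and $I+T\ge aI$ for some $a>0$.

**THEOREM 5.** *A law on $C[0,1]$ is the limit law of $L_n$ for some strictly stationary uniform sequence satisfying (2) if and only if it is zero-mean Gaussian and equivalent to the Brownian bridge. In particular, the limit is equivalent to the bridge whenever $\psi(1)<1$.*

PROOF. *Necessity.* Let $1+h_j$ be the density of $(X_0,X_j)$. By Theorem 1(b) and $\psi(1)<\infty$, we have $\sum\|h_j\|<\infty$. So (9) holds, with $T$ having the square-integrable kernel

$$\sum_{j\ge1}\big(h_j(x,y)+h_j(y,x)\big).\tag{10}$$

For nonzero $f\in L_0^2$, the number $\langle(I+T)f,f\rangle$ is the spectral density of $\{f(X_i)\}$ at zero. It is positive by the last part of Theorem 3. As $T$ is compact, $I+T\ge aI$ for some $a>0$.

*Sufficiency.* Let $aI\le I+T\le a'I$, with $a\le1\le a'$. Let $\Pi_n$ be the projection onto the centred functions that are constant on dyadic cells of length $2^{-n}$. The operators $\Pi_nT\Pi_n$ converge to $T$ in Hilbert–Schmidt norm. Join $0$ and a rapidly convergent subsequence by a polygon, and subdivide its edges. For any given $\eta>0$ this yields

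$$T=\sum_iT_i,\qquad T_i=\Pi_{n_i}T_i\Pi_{n_i},\qquad\|T_i\|_2\le\eta,\qquad\sum_i\|T_i\|_2<\infty,$$

with $n_i$ nondecreasing. By convexity, $\Gamma_i=I+T_1+\dots+T_i$ lies between $aI$ and $a'I$.

We use the construction of Section 3 with $\mu$ uniform, and with $\varepsilon_k=0$ except at levels $k_1<k_2<\cdots$. At level $k_i$, the function $\Phi$ will depend on the $X_u$ only through their cells of length $2^{-n_i}$. We arrange that the sequence built from the first $i$ of these levels satisfies

$$n^{-1}E\Big(\sum_{u=1}^nf(X_u)\Big)^2\to\langle\Gamma_if,f\rangle,\qquad f\in L_0^2.\tag{11}$$

For $i=0$ the sequence is independent, and $\Gamma_0=I$. If $m$ exceeds the levels used, the $m$-blocks with their marks and values form an i.i.d. sequence of mean length $2^m$. So the limit in (11) is $2^{-m}$ times the second moment of the sum over a typical $m$-block.

Suppose (11) holds for $i-1$, and fix such an $m$. Let $\xi$ be the vector formed by an orthonormal basis of the range of $\Pi_{n_i}$. For a typical $k$-block, $k>m$, put $\zeta=2^{-k/2}\sum\xi(X_u)$. This block consists of an independent geometric number $\nu$ of i.i.d. $m$-blocks, and $2^{m-k}\nu$ tends in law to a unit exponential as $k\to\infty$.

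Given the marks, $\zeta$ is a sum of $\nu$ independent centred vectors. By the law of large numbers, its conditional covariance matrix differs by $o_P(1)$ from $2^{m-k}\nu$ times the matrix of $\Gamma_{i-1}$ in the basis $\xi$. The sum of the conditional fourth moments of its summands is also $o_P(1)$. Call the block *good* if, given the marks,

$$E(b\cdot\zeta)^2\ge\tfrac12a|b|^2,\qquad E(b\cdot\zeta)^4\le13a'^2|b|^4\qquad\text{for all }b.$$

Since $e^{-1}-e^{-2}>\frac15$, we can choose $k=k_i$ so large that a typical $k$-block is good with probability $p\ge\frac15$.

For binary $(k+1)$-blocks with both halves good, take $\Phi$ from Lemma 4, with $A$ the matrix of $4p^{-2}T_i$. For all other $(k+1)$-blocks take $\Phi=0$. Then $\varepsilon_{k_i}$ is $\|T_i\|_2$ times a constant depending only on $a$ and $a'$. It is at most $\frac12$ if $\eta$ was chosen small enough.

A typical $(k+1)$-block is binary with both halves good with probability $p^2/4$. So for $f=b\cdot\xi$ the limit in (11) increases by

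$$2^{-k-1}\cdot\tfrac14p^2\cdot2\cdot2^k\,b^{\mathsf T}Ab=\langle T_if,f\rangle .$$

Given the marks and the cells, the $X_u$ are independent and uniform on their cells. So if $\Pi_{n_i}f=0$, the terms $f(X_u)$ are orthogonal to each other and to all functions of the cells. This proves (11) for $i$.

The sequence built from all the levels satisfies (2), by Lemma 3(a). By Lemma 3(b), the variances of its sums lie between $\prod_{l>i}(1-\varepsilon_{k_l})$ and $\prod_{l>i}(1+\varepsilon_{k_l})$ times those at stage $i$. Letting $i\to\infty$, we see that it satisfies (11) with $I+T$ in place of $\Gamma_i$. By polarisation and Theorem 4, its empirical process has the limit (9). ∎

NOTE 3. If $\sum\psi(j)<\infty$, as in Theorem 5 of [12], the kernel (10) is bounded. Sequences with such a rate therefore give only a proper subclass of the limits found here.

EXAMPLE 2. Neither bound in (2) can be dropped from Theorem 5.

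First let $X_{i+1}=X_i$ with probability $p\in(0,1)$, and let $X_{i+1}$ be a fresh uniform rv otherwise. The lower bound in (2) holds, and the sequence is φ-mixing at a geometric rate. But $L$ is $((1+p)/(1-p))^{1/2}$ times a Brownian bridge, and its law is singular to that of the bridge.

Next let $\beta_i$ be independent fair bits. Given these, let the $X_i$ be independent, with $X_i$ uniform on the quarter of $[0,1]$ whose first two binary digits are $\beta_i,\beta_{i+1}$. Then $\psi(1)=1$ and $\psi(2)=0$, so the upper bound in (2) holds. The numbers of observations in the second and third quarters differ by at most one. Hence $2L(\frac12)=L(\frac14)+L(\frac34)$ a.s., and the law of $L$ is again singular to that of the bridge. Thus the condition $\psi(1)<1$ in Theorem 5 cannot be relaxed to $\psi(1)\le1$.
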